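# Inverse LP with interval coefficients: two intervals suffice for NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a linear program in standard form whose coefficients may be chosen independently from intervals, inverse interval LP asks whether some choice yields a prescribed optimal value. Černý and Hladík proved NP-hardness when the whole right-hand side consists of intervals, and left open the case of an interval objective function. We show that two intervals are enough. The problem is strongly NP-complete with two intervals in the right-hand side, and also with two intervals in the objective function. With two intervals in the right-hand side, it is NP-complete (in the ordinary sense) even for generalized network flows. We then classify all bounds on the number of intervals. If at most $\alpha$, $\beta$, $\gamma$ intervals are allowed in the matrix, the right-hand side and the objective function, respectively, the problem is polynomial for $\alpha+\max\{\beta,\gamma\}\le 1$ and strongly NP-hard otherwise. It is in NP for every fixed $\alpha$. Under the promise that every choice has a finite optimal value, it is polynomial if $\alpha\le1$ and $\beta$ is fixed, and strongly NP-hard otherwise.

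**Keywords** Interval optimization · Inverse optimization · Linear programming · Computational complexity · Generalized flows

## 1 Introduction

### 1.1 Inverse interval LP: definition

Let $\mathbf A=[\underline A,\overline A]$ be an interval $(m\times n)$-matrix and let $\mathbf b=[\underline b,\overline b]$, $\mathbf c=[\underline c,\overline c]$ be interval vectors, all with rational endpoints. A triple $(A,b,c)\in\mathbf A\times\mathbf b\times\mathbf c$ is a *scenario*. Its optimal value is

$$F(A,b,c)=\inf\{c^Tx : Ax=b,\ x\ge0\},\tag{1}$$

which equals $\infty$ for an infeasible program and $-\infty$ for an unbounded one.

**Definition 1** The *inverse problem* is to decide, given $\mathbf A,\mathbf b,\mathbf c$ and a rational *demand* $f_0$, whether $F(A,b,c)=f_0$ for some scenario.

*Remark 1* This formulation comes from Černý and Hladík (2016) and Mostafaee et al. (2016). Ahmed and Guan (2005) studied a version in which the cost vector ranges over a more general set. Other authors prescribe properties of the optimal solution instead of the optimal value; see Buchheim and Duer (2025) for the complexity of such problems.

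### 1.2 Motivation and examples

A designer often controls only a few coefficients of a large model.

**Example A Operating a network with gains and losses.** A network converts a resource supplied at its source into a product delivered at its sink. Capacities, conversion rates and unit costs are fixed. We are to choose the supply and the delivery from two intervals so that the minimum operating cost matches a budget.

**Example B Setting two prices.** A customer plans purchases by solving an LP. We control two of the prices, each within given limits, and want the customer's minimum expenditure to reach a prescribed level.

### 1.3 Problems and questions

Theorem 1 of Černý and Hladík (2016) states that the inverse problem is NP-complete when intervals occur only in $\mathbf b$. The number of intervals in their reduction grows with the instance, so the theorem says nothing about Examples A and B. We address three questions.

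- *Problem 1.* How many intervals, and in which positions, are needed for NP-hardness?
- *Problem 2.* What is the complexity when intervals occur only in $\mathbf c$? This is left open in Sect. 4.2 of their paper.
- *Problem 3.* Does the answer change for special matrices, or when all scenarios have finite optimal values?

*Bibliographic remark.* Computing the largest optimal value, or the largest finite one, is NP-hard for interval right-hand sides (Gabrel et al. 2010; Hladík 2018). The latter is strongly NP-hard even for flows with interval capacities (Rada et al. 2026). These results do not bound the number of intervals. Hardness with a single parameter is known for bilevel LP, where the leader has a separate objective function (Sugishita and Carvalho 2025), and for LPs in which one parameter is shared by several matrix entries (Boveroux et al. 2026). Definition 1 has neither feature, and we shall see that one interval is easy.

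The closest earlier work is Disser and Skutella (2019). By coupling two networks of the type introduced by Zadeh (1973), they proved that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. If the flow value and the total cost are read as two right-hand sides, this already points to ordinary NP-hardness with two intervals, for a network matrix with an additional row of large numbers. Our Theorem 2 needs no large numbers. Our Theorem 3, whose proof adapts their gadget, needs no additional row. Another result on the hardness of planar projections of polytopes is that computing their area is #P-hard (Buchheim 2026).

## 2 Contribution of this paper

### 2.1 Classification by the number of intervals

An entry is *crisp* if its endpoints coincide, and *proper* otherwise. For $\alpha,\beta,\gamma\in\{0,1,2,\dots\}\cup\{\infty\}$, let $\mathrm{INV}(\alpha,\beta,\gamma)$ be the inverse problem restricted to instances with at most $\alpha$, $\beta$, $\gamma$ proper entries in $\mathbf A$, $\mathbf b$, $\mathbf c$, respectively. The theorem of Černý and Hladík concerns $\mathrm{INV}(0,\infty,0)$.

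An instance is *everywhere finite* if all its scenarios have finite optimal values. We treat this property as a promise, which an algorithm need not verify.

**Theorem 1**

(a) *$\mathrm{INV}(\alpha,\beta,\gamma)$ is solvable in polynomial time if $\alpha+\max\{\beta,\gamma\}\le1$, and is strongly NP-hard otherwise.*

(b) *If $\alpha<\infty$, then $\mathrm{INV}(\alpha,\beta,\gamma)$ belongs to NP.*

(c) *On everywhere finite instances, $\mathrm{INV}(\alpha,\beta,\gamma)$ is solvable in polynomial time if $\alpha\le1$ and $\beta<\infty$, and is strongly NP-hard otherwise.*

The hardness proofs are in Sect. 3 and the algorithms in Sect. 4. We also show that Example A is NP-complete (Theorem 3), whereas any fixed number of intervals is tractable for a crisp totally unimodular matrix (Proposition 1).

### 2.2 Attaining the demand with a given matrix

Fix a real matrix $A$ and put

$$P=\{b\in\mathbf b: Ax=b\text{ for some }x\ge0\},\qquad Q=\{c\in\mathbf c: A^Ty\le c\text{ for some }y\},$$

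$$G(c)=\inf\{c^Tx: x\ge0,\ Ax\in\mathbf b\}.$$

The sets $P$ and $Q$ are polytopes. By LP duality, a scenario $(A,b,c)$ has a finite optimal value iff $(b,c)\in P\times Q$.

**Lemma 1** *There are $b\in\mathbf b$ and $c\in\mathbf c$ with $F(A,b,c)=f_0$ iff both of the following hold:*

(L) *$G(c)\le f_0$ for some $c\in Q$;*

(U) *$F(A,b,\overline c)\ge f_0$ for some $b\in P$.*

*In these conditions it suffices to try the vertices of $Q$ and $P$, respectively.*

*Proof* If $P$ or $Q$ is empty, the demand is not attained and both conditions fail. Otherwise $\overline c\in Q$. Necessity follows because $x\ge0$ makes $F$ nondecreasing in $c$.

Conversely, (L) gives $(b',c')\in P\times Q$ with $F(A,b',c')\le f_0$, and (U) gives $b''\in P$ with $F(A,b'',\overline c)\ge f_0$. On $P\times Q$, the function $F$ is a maximum of finitely many linear functions of $b$ when $c$ is fixed, and a minimum of finitely many linear functions of $c$ when $b$ is fixed. Hence it is continuous along the polygonal path through $(b',c')$, $(b'',c')$, $(b'',\overline c)$, and it takes the value $f_0$ there.

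The last assertion holds because $G$ is concave on $Q$ and $F(A,\cdot,\overline c)$ is convex on $P$. □

## 3 Negative results

### 3.1 Two intervals in the right-hand side

When $\theta$ is the vector of the values chosen for the proper entries, we write $F(\theta)$ for the optimal value.

**Theorem 2** *Given a 3-CNF formula $\varphi$ with $p$ variables and $q$ clauses, one can construct in polynomial time a program (1) with $m,n=O(p+q)$ such that*

(i) *$A\in\{-1,0,1\}^{m\times n}$ and $c$ is a standard unit vector;*

(ii) *$b=(\theta_1,\theta_2,b_3,\dots,b_m)^T$, where $\theta\in[0,1]^2$ and $b_3,\dots,b_m\in\{0,1\}$;*

(iii) *all feasible sets are bounded and all finite optimal values lie in $[0,1]$;*

(iv) *if $\varphi$ is satisfiable, then $F(\theta)=1$ for some $\theta$, and otherwise $F(\theta)\in\{0,\infty\}$ for all $\theta$.*

*In particular, $\mathrm{INV}(0,2,0)$ is strongly NP-hard.*

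We use a projection of the Klee–Minty cube that sends all vertices to a parabola. Gärtner et al. (2013) showed that this cube has a planar projection preserving all vertices. Enforcing discreteness through the square of one linear form goes back to Pardalos and Vavasis (1991) and Matsui (1996).

*Proof* *Step 1. The cube.* Put $x_0=r_0=0$ and let $K$ be the set of nonnegative solutions $(x,u,v,r)\in\mathbb R^{4p}$ of

$$u_i=3x_i-x_{i-1},\qquad v_i=3-3x_i-x_{i-1},\qquad 9r_i=r_{i-1}+3u_i\qquad(i=1,\dots,p).\tag{2}$$

The vectors $u,v,r$ are affine functions of $x$, and $u\ge0$ implies $x,r\ge0$. So $K$ is affinely isomorphic to the polytope defined by $x_{i-1}/3\le x_i\le1-x_{i-1}/3$ for all $i$. On $K$ we have $0\le x_i\le1$ and

$$u_i+v_i=3-2x_{i-1}\ge1.\tag{3}$$

For $\sigma\in\{0,1\}^p$, let the *corner* $k^\sigma$ be the unique point of $K$ with $u_i=0$ whenever $\sigma_i=0$, and $v_i=0$ whenever $\sigma_i=1$. At a vertex of $K$, at least $p$ of the numbers $u_i,v_i$ vanish. By (3), every vertex is therefore a corner, so $K$ is the convex hull of the corners.

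At $k^\sigma$ we have $x_i=x_{i-1}/3\le 1/3$ if $\sigma_i=0$, and $x_i=1-x_{i-1}/3\ge2/3$ if $\sigma_i=1$. Thus $x_i$ determines both $\sigma_i$ and $x_{i-1}$. It follows that distinct corners have distinct values of $x_p$.

From (2) we get $u_iv_i=3u_i-9x_i^2+x_{i-1}^2$, and hence

$$9(r_i-x_i^2)=(r_{i-1}-x_{i-1}^2)+u_iv_i.$$

Consequently

$$r_p-x_p^2=\sum_{i=1}^p 9^{\,i-p-1}u_iv_i.\tag{4}$$

So $r_p\ge x_p^2$ on $K$, with equality exactly at the corners.

*Step 2. The program.* Let $C_1,\dots,C_q$ be the clauses of $\varphi$. For a literal $\ell$, let $s_\ell$ stand for $v_i$ if $\ell$ is the $i$-th Boolean variable, and for $u_i$ if $\ell$ is its negation. At $k^\sigma$ we have $s_\ell=0$ if $\sigma$ makes $\ell$ true, and $s_\ell\ge1$ otherwise, by (3). Consider the following LP in nonnegative variables:

$$\begin{aligned}\min z\quad\text{subject to}\quad &(x,u,v,r)\in K,\\ &d_j\le s_\ell\quad(\ell\in C_j,\ j=1,\dots,q),\\ &z+d_1+\dots+d_q=1,\\ &x_p\ge\theta_1,\quad r_p\le\theta_2.\end{aligned}\tag{5}$$

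It clearly satisfies (iii).

Suppose that $\sigma$ satisfies $\varphi$. Let $t$ be the value of $x_p$ at $k^\sigma$ and choose $\theta=(t,t^2)$. Then $k^\sigma$ with $d=0$, $z=1$ is feasible. By (4), every feasible solution satisfies $t^2\le x_p^2\le r_p\le t^2$. Its part $(x,u,v,r)$ is thus a corner with $x_p=t$, that is, $k^\sigma$. Every clause contains a literal with $s_\ell=0$, which forces $d=0$ and $z=1$. Hence $F(\theta)=1$.

Suppose that $\varphi$ is unsatisfiable. For each corner $k^\sigma$, choose a clause $C_j$ violated by $\sigma$, set $d_j=1$, and set $z$ and the other entries of $d$ to zero. This satisfies the first three lines of constraints in (5). By taking convex combinations, every point of $K$ extends to a solution of those lines with $z=0$. The last line involves only the point of $K$. So $F(\theta)=0$ whenever (5) is feasible.

*Step 3. Standard form.* Add slack variables, writing the last two constraints as

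$$x_p-g_1=\theta_1,\qquad r_p+g_2=\theta_2,\tag{6}$$

and make these the first two rows. Add a variable $h$ with the equation $h=1$, and replace the constant term $3$ in (2) by $3h$. Finally, replace each multiple $3\xi$ or $9\xi$ of a variable $\xi$ by the sum of three or nine new variables, each constrained to equal $\xi$. This gives (i) and (ii), and preserves (iii) and (iv). □

*Remark 2* By (iv), it is NP-hard to distinguish whether the demand is attained or every scenario misses it by at least $1$. Also, unless P = NP, the largest finite optimal value cannot be approximated within any factor in polynomial time, even with two intervals. Since $m+n=O(p+q)$, the Exponential Time Hypothesis rules out a running time of $2^{o(m+n)}$ on these instances (Impagliazzo et al. 2001).

### 3.2 Intervals in other positions

**Corollary 1** *The problems $\mathrm{INV}(1,1,0)$, $\mathrm{INV}(0,0,2)$ and $\mathrm{INV}(1,0,1)$ are strongly NP-hard. The problems $\mathrm{INV}(2,0,0)$ and $\mathrm{INV}(0,\infty,0)$ are strongly NP-hard even on everywhere finite instances.*

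*Proof* Let $A$, $b(\theta)$, $c$ and $F(\theta)$ be as in Theorem 2. All numbers in the following constructions are integers of absolute value at most $2$.

For $(1,1,0)$, replace the first equation of (6) by $\theta_1h-x_p+g_1=0$.

For $(0,0,2)$, consider

$$\min\{-b(\theta)^Ty: A^Ty\le c\}.\tag{7}$$

The point $y=0$ is feasible, so by duality the optimal value is $-F(\theta)$, including the case $F(\theta)=\infty$. The columns of $g_1$ and $g_2$ give the constraints $y_1\ge0$ and $y_2\le0$. To reach the standard form, substitute $y_2=-y_2'$, write each of $y_3,\dots,y_m$ as a difference of nonnegative variables, and add slacks. Then $\theta$ occurs only in the costs $-\theta_1$ of $y_1$ and $\theta_2$ of $y_2'$. The demand $-1$ is attained iff $\varphi$ is satisfiable.

For $(1,0,1)$, replace the term $\theta_2y_2'$ in this objective function by a new variable $\omega\ge0$, and add the equation $\theta_2y_2'-\omega=0$.

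For $(2,0,0)$, consider

$$\min\{c^Tx-2\lambda: Ax-\lambda b(\theta)=0,\ \lambda+\lambda'=1,\ x,\lambda,\lambda'\ge0\}.$$

The minimum over solutions with $\lambda=0$ is $0$, because $c\ge0$. For a fixed $\lambda\in(0,1]$ it is $\lambda(F(\theta)-2)$. So the optimal value is $F(\theta)-2$ if $F(\theta)$ is finite, and $0$ otherwise. The instance is everywhere finite, and the demand $-1$ is attained iff $\varphi$ is satisfiable.

For $(0,\infty,0)$, replace $K$ in (5) by the cube $\{(u,v)\ge0: u_i+v_i=1\text{ for all }i\}$, and replace the last line by $u=\theta$ with $\theta\in[0,1]^p$. Every scenario is feasible and bounded. As in Step 2, $F(\sigma)=1$ for a satisfying assignment $\sigma$, and $F$ vanishes identically if there is none. □

*Remark 3* The case $(0,0,2)$ answers Problem 2. Černý and Hladík (2016, Proposition 3) solve $\mathrm{INV}(0,0,\infty)$ in polynomial time when the feasible set is bounded. Program (7) shows that this assumption cannot simply be dropped, unless P = NP.

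### 3.3 Two intervals in a generalized network

In a *generalized network*, each arc $a=(u,v)$ has a capacity $\kappa_a>0$ and a gain $g_a>0$. An amount $f_a\in[0,\kappa_a]$ leaves $u$, and $g_af_a$ arrives at $v$. A *flow* $f$ balances arrivals and departures at all nodes except the source $s$ and the sink $t$. In our networks no arc enters $s$ or leaves $t$. Let $\mathrm{in}(f)$ be the amount leaving $s$ and $\mathrm{out}(f)$ the amount arriving at $t$. Let $I$ and $O$ be the values of these two sums when every arc is at capacity. For a distinguished arc $a^*$, consider

$$F(\theta)=\min\{f_{a^*}: f\text{ is a flow},\ \mathrm{in}(f)\le\theta_1,\ \mathrm{out}(f)\ge\theta_2\},\qquad\theta\in[0,I]\times[0,O].\tag{8}$$

**Theorem 3** *The inverse problem for (8), with rational gains and capacities, is NP-complete. Consequently, $\mathrm{INV}(0,2,0)$ is NP-complete even if every column of $A$ has at most two nonzero entries.*

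This reduction uses numbers of polynomial bit-size, and we do not claim strong NP-hardness here.

Define the *length* of an arc by $l_a=-\ln g_a$. A real function $\pi$ on the nodes *fits* a flow $f$ if, for every arc $a=(u,v)$,

$$\pi_v-\pi_u>l_a\ \Rightarrow\ f_a=\kappa_a,\qquad \pi_v-\pi_u<l_a\ \Rightarrow\ f_a=0.$$

For $\mu\in\mathbb R$, call a flow *$\mu$-optimal* if it maximizes $e^{\mu}\,\mathrm{out}(f)-e^{-\mu}\,\mathrm{in}(f)$. For every flow and all real numbers $y_v$,

$$y_t\,\mathrm{out}(f)-y_s\,\mathrm{in}(f)=\sum_{a=(u,v)}(g_ay_v-y_u)f_a.\tag{9}$$

Taking $y_v=e^{\pi_v}$ shows that $f$ is $\mu$-optimal whenever some $\pi$ with $\pi_t=-\pi_s=\mu$ fits it. An arc is *free* in $f$ if $0<f_a<\kappa_a$.

**Lemma 2** *Let $z,w_1,\dots,w_p$ be logarithms of given positive rationals, with $w_i>\sum_{j<i}w_j$ for all $i$. Put $Z=\{z+\sum_{i\in J}w_i: J\subseteq\{1,\dots,p\}\}$. One can construct in polynomial time a rational generalized network with a node $o$ and the following property. For all real $\mu,\tau$ with $|\tau|\le\operatorname{dist}(\mu,Z)$, there is a flow $f$ fitted by some $\pi$ with $\pi_t=-\pi_s=\mu$ and $\pi_o=\tau$, such that*

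(i) *$(\mathrm{in}(f),\mathrm{out}(f))$ equals $(0,0)$ if $\mu<\min Z$, and $(I,O)$ if $\mu>\max Z$;*

(ii) *if $\mu\in Z$, then $0<\mathrm{in}(f)<I$, $0<\mathrm{out}(f)<O$, and $o$ is joined to both $s$ and $t$ by undirected paths of free arcs.*

*Proof* We use induction on $p$. For $p=0$, take arcs $(s,o)$ and $(o,t)$, both of length $z$, with capacities $1$ and $e^{-z}$. On these arcs $\pi_v-\pi_u-l_a$ equals $\mu-z\pm\tau$. Leave both empty if $\mu<z$, fill both if $\mu>z$, and half fill both if $\mu=z$.

For $p\ge1$, let $s',t',I',O',Z'$ belong to the network for $z,w_1,\dots,w_{p-1}$. Put $\rho=2z+w_1+\dots+w_p$ and $g=e^{-\rho}$. Complementing subsets shows that $Z=Z'\cup(\rho-Z')$, and the assumption on $w_p$ gives $\max Z'<\rho/2$. Add a new source $s$, a new sink $t$, and four arcs:

- *straight* arcs $(s,s')$ and $(t',t)$ of length $0$, with capacities $I'$ and $O'$;
- *cross* arcs $(s,t')$ and $(s',t)$ of length $\rho$, with capacities $O'/g$ and $I'$.

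Let $\mu'=\min\{\mu,\rho-\mu\}$. By the symmetry about $\rho/2$, we have $\operatorname{dist}(\mu',Z')=\operatorname{dist}(\mu,Z)$. Apply the induction hypothesis to $\mu'$ and $\tau$, and let $\xi\in[0,I']$ and $\zeta\in[0,O']$ be the input and output of the resulting flow. Extend $\pi$ by $\pi_t=-\pi_s=\mu$. The difference $\pi_v-\pi_u$ is $\mu-\mu'$ on the straight arcs and $\mu+\mu'$ on the cross arcs.

If $\mu\le\rho/2$, these differences are $0$ and at most $\rho$. Send $\xi$ and $\zeta$ along the respective straight arcs and leave the cross arcs empty. If $\mu>\rho/2$, the first difference is positive and the second equals $\rho$. Fill the straight arcs, send $(O'-\zeta)/g$ along $(s,t')$, and send $I'-\xi$ along $(s',t)$. In both cases $s'$ and $t'$ are balanced and $\pi$ fits the flow.

If $\mu<\min Z$, the first case applies with $\xi=\zeta=0$, so all four arcs are empty. If $\mu>\max Z$, the second case applies and $\mu'<\min Z'$. Again $\xi=\zeta=0$, so all four arcs are full. This proves (i). If $\mu\in Z$, then $\mu'\in Z'$, so $0<\xi<I'$ and $0<\zeta<O'$. Then either both straight arcs or both cross arcs are free, which proves (ii).

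Each gain is the reciprocal of a product of at most $p+2$ of the given rationals. The capacities come from the linear recurrence $(I,O)=(I'+O'/g,\ O'+gI')$. Hence all data have polynomial bit-size. □

*Proof of Theorem 3* To write (8) in standard form, add slacks, including $f_a+f_a'=\kappa_a$ for every arc. Then substitute $\kappa_a-f_a'$ for $f_a$ in the row of the tail of $a$. Every column now has at most two nonzero entries, and the two intervals are only shifted. Membership in NP follows from Proposition 3 below.

For hardness we reduce from Exact Cover, which is NP-complete (Karp 1972). Given $S_1,\dots,S_p\subseteq\{1,\dots,r\}$, it asks whether some subfamily covers every element exactly once.

*Step 1. The numbers.* Put $R=4p+1$, $\varepsilon_k=\ln(1+R^{-k})$ and $\eta=\varepsilon_{p+r+1}$. Note that $R^{-k}/2<\varepsilon_k<R^{-k}$. Consider a combination of $\varepsilon_1,\dots,\varepsilon_{p+r}$ with integer coefficients of absolute value at most $p$, not all zero. If its first nonzero coefficient has index $k$, the later terms total less than $pR^{-k}/(R-1)=R^{-k}/4$ in absolute value. So the combination has the sign of that coefficient, and its absolute value exceeds $R^{-k}/4>\eta$.

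Define

$$z=\sum_{j=1}^r\varepsilon_{p+j},\quad w_i=\varepsilon_{p+1-i};\qquad\qquad \hat z=0,\quad \hat w_i=w_i+\sum_{j\in S_i}\varepsilon_{p+j}.$$

By the sign rule just proved, both sets of data satisfy the assumption of Lemma 2. Let $Z,\hat Z$ be the corresponding sets. The difference between the elements indexed by $J$ and $\hat J$ is

$$\sum_{i\in J}w_i-\sum_{i\in\hat J}w_i+\sum_{j=1}^r\bigl(1-|\{i\in\hat J: j\in S_i\}|\bigr)\varepsilon_{p+j}.$$

All coefficients of the $\varepsilon_k$ vanish iff $J=\hat J$ and this set indexes an exact cover. Therefore $Z\cap\hat Z\ne\emptyset$ if an exact cover exists, and $\operatorname{dist}(Z,\hat Z)>\eta$ otherwise.

*Step 2. The instance.* Take the two networks from Lemma 2, with special nodes $o$ and $\hat o$. Identify their sources, and identify their sinks. Add the arc $a^*=(o,\hat o)$ with capacity $1$ and length $-\eta$. The flows form a rational polytope, and we can compute a polynomial upper bound $L$ on the bit-size of its vertices (Schrijver 1986, Theorem 10.2). Set $f_0=2^{-L}$. Every positive coordinate of a vertex is then at least $f_0$.

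*Step 3. No exact cover exists.* Given $\mu$, apply Lemma 2 with $\pi_o=\operatorname{dist}(\mu,Z)$ and $\pi_{\hat o}=-\operatorname{dist}(\mu,\hat Z)$. Then $\pi_{\hat o}-\pi_o<-\eta$, so $\pi$ fits the combined flow with $f_{a^*}=0$. Thus, for every $\mu$, some $\mu$-optimal flow avoids $a^*$.

Suppose that (8) is feasible for some $\theta$, but no feasible flow avoids $a^*$. By separation, there are $y_s,y_t\ge0$ with

$$y_t\theta_2-y_s\theta_1>\max\{y_t\,\mathrm{out}(f)-y_s\,\mathrm{in}(f): f\text{ is a flow},\ f_{a^*}=0\}.$$

The set of flows is compact, so we may perturb $y_s,y_t$ to be positive, and then scale them to $(e^{-\mu},e^{\mu})$. A flow feasible for $\theta$ now shows that no $\mu$-optimal flow avoids $a^*$, a contradiction. Hence $F(\theta)\in\{0,\infty\}$ for all $\theta$, and the demand is not attained.

*Step 4. An exact cover exists.* Choose $\mu\in Z\cap\hat Z$. Let $f$ and $\pi$ be obtained from Lemma 2 with $\pi_o=\pi_{\hat o}=0$, and put $f_{a^*}=0$. Then $f$ is $\mu$-optimal among the flows avoiding $a^*$.

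Suppose that $f$ is $\mu$-optimal among all flows. By LP duality there are numbers $y_v$, with $y_s=e^{-\mu}$ and $y_t=e^{\mu}$, such that $f$ maximizes the right-hand side of (9) over the box $0\le f\le\kappa$. On every free arc, both $g_ay_v=y_u$ and $g_ae^{\pi_v}=e^{\pi_u}$. Following the free paths from $s$, we obtain $y_o=y_{\hat o}=1$. The coefficient of $f_{a^*}$ in (9) is then $e^\eta-1>0$, which contradicts $f_{a^*}=0$.

So every $\mu$-optimal flow uses $a^*$. These flows form a face of the flow polytope, so all of them satisfy $f_{a^*}\ge f_0$. Let $\theta$ consist of the input and output of one of them. Every flow feasible for this $\theta$ is $\mu$-optimal, and therefore $f_0\le F(\theta)<\infty$. Since $F(0,0)=0$, Lemma 1 shows that the demand is attained. □

## 4 Good news

We now give the algorithms that match the results of Sect. 3.

### 4.1 Case 1: the matrix is crisp

By Lemma 1, the problem is easy whenever the vertices of $P$ and $Q$ can be listed efficiently.

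**Proposition 1**

(a) *$\mathrm{INV}(0,1,1)$ is solvable in polynomial time.*

(b) *Let $A$ be a crisp integer matrix, and let an integer $\Delta\ge1$ bounding the absolute values of all its subdeterminants be given. If $\mathbf b$ and $\mathbf c$ each have at most $k$ proper entries, the inverse problem is solvable in time $(2\Delta+1)^{O(k^2)}$ times a polynomial in the input size.*

*Proof* (a) Each of $P$ and $Q$ is empty, a point or a segment. Its endpoints are found by two LPs, and each endpoint is tested in (L) or (U) by one more LP.

(b) By Cramer's rule, the cones $\{y:A^Ty\le0\}$ and $\{x\ge0:Ax=0\}$ are generated by integer vectors with entries in $[-\Delta,\Delta]$. By Farkas' lemma, $P$ is cut out of $\mathbf b$ by the inequalities $y^Tb\le0$, and $Q$ is cut out of $\mathbf c$ by the inequalities $x^Tc\ge0$, where $y$ and $x$ run over these generators.

Emptiness of $P$ and $Q$ is tested by LP, so assume that both are nonempty. View $P$ in the space of its $k'\le k$ proper coordinates. There it is defined by inequalities with normals in $\{-\Delta,\dots,\Delta\}^{k'}$. Maximizing each such normal over $P$, by one LP each, gives an explicit description of $P$ with at most $(2\Delta+1)^k$ inequalities. We list its vertices by trying all $k'$-element subsets of them. We do the same for $Q$ and apply Lemma 1. □

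*Remark 4* Part (b) with $\Delta=1$ covers ordinary network flow and transportation problems with any fixed number of interval supplies, capacities and costs. The gains in Theorem 3 are therefore essential, unless P = NP.

### 4.2 Case 2: the matrix contains one interval

Call a rational system of linear equations and nonstrict inequalities *simple* if it contains a scalar parameter $\theta$ exactly once, as the coefficient of a variable.

**Lemma 3** *Given two simple systems and a rational interval $[\underline\theta,\overline\theta]$, one can decide in polynomial time whether some $\theta$ in the interval makes both systems solvable.*

*Proof* Let $S$ be the set of real $\theta$ for which the first system is solvable, and let $\theta v$ be the term containing $\theta$. Replacing this term by a new variable $w$ gives a polyhedron $H=\{\xi:M\xi\le d\}$, where $v$ and $w$ are coordinates of $\xi$. Then $\theta\in S$ iff some point of $H$ satisfies $w=\theta v$.

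If $H$ has a point with $v=w=0$, then $S=\mathbb R$. Otherwise $S=S_+\cup S_-$, where $S_\pm=\{w/v:\xi\in H,\ \pm v>0\}$. Each of these two sets is a continuous image of a convex set, so it is an interval. Its emptiness can be tested by LP.

If $S_+\neq\emptyset$, we use the transformation of Charnes and Cooper (1962). In the polyhedron

$$\{(\xi,\tau):M\xi\le\tau d,\ v=1,\ \tau\ge0\},$$

the points with $\tau>0$ are dense, and their $w$-coordinates form exactly $S_+$. Minimizing and maximizing $w$ over this polyhedron thus gives $\inf S_+$ and $\sup S_+$. The set $S_-$ is treated by changing the signs of $v$ and $w$. In this way we compute at most four rationals that include all boundary points of $S$.

Do the same for the second system. Sort the resulting numbers that lie in $[\underline\theta,\overline\theta]$, together with $\underline\theta$ and $\overline\theta$. Solvability of either system is constant on the open interval between consecutive numbers. It remains to test the numbers themselves and the midpoints between consecutive ones. □

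**Proposition 2**

(a) *$\mathrm{INV}(1,0,0)$ is solvable in polynomial time.*

(b) *For $\beta<\infty$, everywhere finite instances of $\mathrm{INV}(1,\beta,\infty)$ are solvable in time $2^\beta$ times a polynomial in the input size.*

*Proof* Write $A(\theta)$ for the matrix whose proper entry equals $\theta$. If there is no proper entry, regard any entry as a degenerate interval.

(a) By duality, $F(\theta)=f_0$ iff both simple systems

$$A(\theta)x=b,\ x\ge0,\ c^Tx\le f_0\qquad\text{and}\qquad A(\theta)^Ty\le c,\ b^Ty\ge f_0$$

are solvable. Apply Lemma 3.

(b) For every admissible $\theta$ we have $P=\mathbf b$ and $Q=\mathbf c$. As $G$ is nondecreasing, (L) is equivalent to solvability of the simple system

$$A(\theta)x-b'=0,\quad x\ge0,\quad \underline b\le b'\le\overline b,\quad \underline c^{\,T}x\le f_0$$

in the variables $x,b'$. Condition (U) holds iff the simple system $A(\theta)^Ty\le\overline c$, $b^Ty\ge f_0$ is solvable for one of the at most $2^\beta$ vertices $b$ of $\mathbf b$. Apply Lemma 3 once for each vertex. □

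### 4.3 Case 3: the matrix contains a fixed number of intervals

We use bases as certificates, as Buchheim (2023) does for bilevel LP and Boveroux et al. (2026) do for one matrix parameter. We also need the following result of Renegar (1992): for a fixed number of real variables, solvability of a system of polynomial equations and strict or nonstrict inequalities with rational coefficients is decidable in time polynomial in the number of polynomials, their degrees and the bit-size of their coefficients.

**Proposition 3** *For every fixed $\alpha<\infty$, the problem $\mathrm{INV}(\alpha,\infty,\infty)$ belongs to NP.*

*Proof* Let $\theta$ collect the proper entries of $\mathbf A$, and put

$$X(\theta)=\{x\ge0:A(\theta)x\in\mathbf b\},\qquad Y(\theta)=\{(y,c):c\in\mathbf c,\ A(\theta)^Ty\le c\}.$$

For the matrix $A(\theta)$, condition (L) says that some point of $X(\theta)\times Y(\theta)$ satisfies $c^Tx\le f_0$. By duality, (U) says that some point of this product satisfies $y^TA(\theta)x\ge f_0$.

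On the product we have $y^TA(\theta)x\le c^Tx$. The left side is bounded when $(y,c)$ is fixed, since $A(\theta)x\in\mathbf b$. The right side is bounded when $x$ is fixed, since $c\in\mathbf c$. Hence, with either factor fixed, $c^Tx$ attains its minimum and $y^TA(\theta)x$ attains its maximum over the other factor.

By splitting free variables and adding slacks, write each of $X(\theta)$ and $Y(\theta)$ in the form $\{\xi\ge0:M(\theta)\xi=d\}$, with $M$ affine in $\theta$. Optimizing first over one factor and then over the other, we may assume that the witnesses for (L) and (U) each consist of two basic solutions. A basic solution is given by a set $U$ of rows and a set $B$ of columns such that $M_{UB}(\theta)$ is nonsingular. It has $\xi_B=M_{UB}(\theta)^{-1}d_U$ and zeros elsewhere.

The certificate consists of four such pairs $(U,B)$. By Cramer's rule, the four solutions are rational functions of $\theta$ of polynomial degree and coefficient size. As $\alpha$ is fixed, they can be computed in polynomial time by interpolating determinants. The verifier asks whether some admissible $\theta$ makes the four determinants nonzero, the four solutions feasible, and the two inequalities involving $f_0$ true. After multiplication by the squares of the denominators, this is a polynomial system in at most $\alpha$ variables, and Renegar's result applies. By Lemma 1, some certificate is accepted iff the demand is attained. □

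*Proof of Theorem 1* A triple with $\alpha+\max\{\beta,\gamma\}\le1$ is componentwise at most $(0,1,1)$ or $(1,0,0)$. These cases are covered by Propositions 1(a) and 2(a). Every other triple is componentwise at least one of

$$(0,2,0),\quad(0,0,2),\quad(1,1,0),\quad(1,0,1),\quad(2,0,0),$$

and these are strongly NP-hard by Theorem 2 and Corollary 1. This proves (a). Part (b) is Proposition 3. Part (c) follows from Proposition 2(b) and the second assertion of Corollary 1. □

## 5 Conclusion

We reduced the number of intervals in the NP-completeness theorem of Černý and Hladík from unbounded to two, which is best possible unless P = NP. Hardness persists if the remaining data lie in $\{-1,0,1\}$ and, separately, if the program is a generalized flow problem. The case of an interval objective function, which they left open, is strongly NP-complete with two intervals as well. For programs in standard form, Theorem 1 separates the polynomial cases from the NP-hard ones for all bounds on the numbers of intervals in $\mathbf A$, $\mathbf b$ and $\mathbf c$, both in general and for everywhere finite instances. We do not know whether the generalized flow case with two intervals is strongly NP-hard.
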